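# Exact adaptive identification of SISO linear infinite-dimensional systems without a persistency assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponentially stable single-input single-output system whose transfer function is a ratio of two entire functions of finite order. A bound on the order is known, and some of the Taylor coefficients are unknown. Chattopadhyay, Sukumar and Natarajan recovered such coefficients in an iterated limit over a sequence of experiments, under a persistency of excitation assumption that they checked numerically. We give one bounded input and one gradient update law of growing order whose estimates, for noise-free data, converge to the true coefficients as time tends to infinity. The only further hypothesis is that the transfer function and the known coefficients determine the unknown ones, which is also necessary. If the numerator or the denominator has finitely many unknown coefficients, the error decays with the same exponent as the plant transients, and no estimator guarantees a better exponent on this class. If all the coefficients are unknown and the two functions have no common zeros, an additional cancellation step recovers both up to normalization.

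*Keywords:* Adaptive identification, entire function, identifiability, irrational transfer function, persistency of excitation.

## 1. Introduction

Models of delay, diffusion and vibration are infinite-dimensional, yet their parameters must often be found from one input and one output. An adaptive identifier does this by integrating an update law while the plant runs. For finite-dimensional plants, parameter convergence is decided by counting the spectral lines of the input [5]. With infinitely many unknowns such a count is not enough, because the level of excitation deteriorates as more unknowns are included.

Persistency of excitation for distributed parameter systems was developed in [2], [8] under full state measurement. The algorithms in [11] need only finite-dimensional outputs, but they converge locally and require a closed-form transfer function. More recently, [9] identifies finite-dimensional plants of unknown order by raising the observer order over successive experiments. In [14], inputs with infinitely many bounded frequencies are shown to give informative data for approximately controllable systems governed by analytic semigroups, with data-driven control as the aim.

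The closest work is that of Chattopadhyay, Sukumar and Natarajan [7]. They write the transfer function as $N/D$, with $N$ and $D$ entire of exponential type. For each $n$ they design an input and an estimate $\bar\alpha_n$ of the vector $\alpha_n$ of unknown coefficients of degree at most $n$. Their main result [7, Theorem 3.5] is
$$\lim_{n\to\infty}\limsup_{t\to\infty}\|\bar\alpha_n(t)-\alpha_n\|=0 .$$
It assumes that the excitation level dominates the truncation error, a condition recalled as (PE) in Section 4 and supported in [7] by computations for finitely many $n$.

We allow $N$ and $D$ to have any finite order, with a known bound, and we use a single experiment. For noise-free data we prove the following.

1. The estimate of the whole sequence of unknown coefficients converges to the true sequence whenever that sequence is identifiable (Theorem 3.7(a)). No algorithm can dispense with identifiability. Example 5.3 is identifiable, but violates (PE) for every choice of frequencies.
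2. If in addition $N$ or $D$ has finitely many unknown coefficients, the error is at most $e^{\gamma t+o(t)}$, where $\gamma<0$ is the decay exponent of the plant transients (Theorem 3.7(b)). The algorithm does not know $\gamma$, and the exponent is optimal over the class (Proposition 3.9). This case includes all three examples in [7].
3. If $N$ and $D$ have no common zeros, both can be recovered when only a normalization is known (Theorem 3.8). With so few known coefficients, (PE) fails unless $N$ and $D$ have order zero.

We also treat a fixed-order version with bounded noise, and we prove (PE) analytically for the plants of exponential type in item 2.

The linear regression for the coefficients and the integral cost come from [7] and [10, Section 4.3.5]. We also borrow spline modulating functions [15], a monotone tuning parameter as in universal adaptive control [13], the exhaustion of a model set by compact sets [16], and the usual distance argument for convex gradient flows [6]. Balancing conditioning against truncation is familiar from analytic extrapolation [1], and the pole-zero pairs that we cancel are known as Froissart doublets [3]. Our contribution is a pair of excitation estimates, Propositions 3.4 and 3.6, and a schedule under which these tools give exact convergence.

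Section 2 formulates the problem and Section 3 develops the algorithm. Section 4 gives a test for identifiability and relates it to (PE). Examples and conclusions follow in Sections 5 and 6.

*Notations:* We write $j=\sqrt{-1}$, $\mathbb N_0=\{0,1,\dots\}$ and $\mathbb C_\gamma^+=\{\operatorname{Re}s>\gamma\}$. The space $L^2_\gamma$ consists of the functions $f$ with $e^{-\gamma t}f\in L^2(0,\infty)$. A hat denotes the Laplace transform. A pair $b=(P,Q)$ of real power series is identified with its coefficients $P_k,Q_k$, and $\|b\|^2=\sum_k(P_k^2+Q_k^2)$. Its truncation to degrees less than $n$ is $b^{[n]}$. Zeros and poles are counted with multiplicity. Constants $C$ may change from line to line, but do not depend on $t$, $l$ or $n$.

## 2. Problem Statement

Let $\Sigma$ be an exponentially stable SISO linear time-invariant system with transfer function $\mathbf G\not\equiv0$. As in [7], we suppose that for some unknown $\gamma<0$:

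(i) $\mathbf G$ is bounded and analytic on $\mathbb C^+_\gamma$;

(ii) the output $y$ for a bounded input $u$ is the sum of the function with Laplace transform $\mathbf G\hat u$ and a free response in $L^2_\gamma$ due to the initial state.

Fix a known number $\sigma>0$. For integers $r\ge1$ define
$$\mathcal B_r=\Big\{(P,Q)\ \Big|\ |P_k|,|Q_k|\le \frac{r^{k+1}}{(k!)^{1/\sigma}}\ \ \forall k\ge0\Big\},\qquad \mathcal E_\sigma=\bigcup_{r\ge1}\mathcal B_r .$$
We suppose that, as meromorphic functions,
$$\mathbf G=\frac ND,\qquad N(s)=\sum_{k\ge0}p_ks^k,\quad D(s)=\sum_{k\ge0}q_ks^k,\quad \beta=(N,D)\in\mathcal E_\sigma .$$
The class in [7] corresponds to $\sigma=1$.

Each $\mathcal B_r$ is convex and compact. The projection $\Pi_r$ onto it clips each coefficient. We use the following standard facts, see [12, Chapter I].

- **(F1)** $\mathcal E_\sigma$ is the vector space of pairs of real entire functions with a bound of the form $Ce^{C|s|^\sigma}$. One $C$ serves for all of $\mathcal B_r$, and norm convergence within $\mathcal B_r$ implies locally uniform convergence.
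- **(F2)** If the quotient of two entire functions with such a bound is entire, then it also has such a bound.
- **(F3)** For $b\in\mathcal E_\sigma$, the moduli of the coefficients of $b-b^{[n]}$ sum to at most $C\delta_n$, where $\delta_n=n^{-n/(2\sigma)}$. This follows from $n!\ge(n/e)^n$.

Let $A,B\subset\mathbb N_0$ be the sets of indices of the unknown $p_k$ and the unknown $q_k$, respectively. Let $X$ be the Hilbert space of pairs $(P,Q)$ of finite norm in which $P$ has exponents in $A$ and $Q$ has exponents in $B$. Then $\beta=\alpha+\beta_\circ$, where $\alpha\in X$ is unknown and $\beta_\circ\perp X$ is known.

**Problem 2.1.** Given $\sigma$, $A$, $B$ and $\beta_\circ$, find a bounded input and an estimate $\bar\alpha(t)$, computed from the input and output on $[0,t]$, such that $\|\bar\alpha(t)-\alpha\|\to0$.

A solution also recovers a physical parameter $\Theta$ if $\Theta$ ranges over a known compact metric space on which $\Theta\mapsto\alpha(\Theta)$ is continuous and injective. The inverse map is then continuous, so any minimizer of $\|\alpha(\cdot)-\bar\alpha(t)\|$ converges to $\Theta$.

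## 3. Identification Algorithm

List the dyadic rationals in $(0,1]$ by increasing denominator as $(\nu_m)_{m\ge1}=(1,\frac12,\frac14,\frac34,\frac18,\dots)$. If $n$ is a power of two, the first $n$ of them are $1/n,2/n,\dots,1$ in some order. For every plant we use the input
$$u(t)=\sum_{m\ge1}2^{-m}\sin(\nu_mt).\tag{3.1}$$

For $l\ge1$ let $d_l$ be the largest power of two not exceeding $l^{1/3}$, and set
$$n_l=2^l,\qquad M_l=n_ld_l,\qquad t_l=10\,n_ld_l^2 .\tag{3.2}$$
Stage $l$ is the interval $[t_l,t_{l+1}]$. We abbreviate $n=n_l$ and $M=M_l$. Since $2t_l\le t_{l+1}\le8t_l$, uniformly for $t$ in stage $l$ we have
$$n=o(M),\qquad M=o(t),\qquad t=o(n\log n)\qquad\text{as }l\to\infty.\tag{3.3}$$

Let $g_n$ be the $n$-fold convolution of $\frac12\mathbf 1_{[0,2]}$. The derivative of each factor is a measure of total variation one. So for $k<n$ the function $g_n^{(k)}$ is supported in $[0,2n]$, and
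$$\|g_n^{(k)}\|_{L^1}\le1,\qquad (2/3)^n\le|\hat g_n(j\omega)|=\Big|\frac{\sin\omega}{\omega}\Big|^n\le1\quad\text{for }|\omega|\le1.\tag{3.4}$$
For $b=(P,Q)$ of degree less than $n$ and $t\ge t_l$, define the seminorm $|b|_{l,t}$ by
$$|b|_{l,t}^2=\frac1{2\pi M}\int_{t-2\pi M}^t\Big(\sum_{k<n}\big[P_k\,(g_n^{(k)}*u)(\tau)-Q_k\,(g_n^{(k)}*y)(\tau)\big]\Big)^2d\tau .\tag{3.5}$$
It involves only the data on $[t-10M,t]$. Let $X_l$ be the space of elements of $X$ of degree less than $n$. On $X_l$ consider the cost
$$J_{l,r}(t,x)=|x+\beta_\circ^{[n]}|_{l,t}^2+\|x-\Pi_rx\|^2 .\tag{3.6}$$
During stage $l$ the update law is
$$\dot{\bar\alpha}=-2^{M}\,\nabla_xJ_{l,r_l}(t,\bar\alpha),\qquad \dot\rho=2^{M}J_{l,r_l}(t,\bar\alpha),\qquad r_l=\lceil\rho(t_l)\rceil .\tag{3.7}$$
We start at any stage $l_0$, with any $\bar\alpha(t_{l_0})\in X_{l_0}$ and $\rho(t_{l_0})\ge1$. Both variables are continuous across stages, so newly added coefficients start from zero. The cost is convex in $x$, and on each stage its gradient is continuous in $t$ and globally Lipschitz in $x$. Hence (3.7) has a unique global solution. The scalar $\rho$ removes the need for a known bound on the coefficients.

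For $b=(P,Q)$ put $F_b=P-\mathbf GQ$. Call $a\in X\cap\mathcal E_\sigma$ *consistent* if $F_{a+\beta_\circ}\equiv0$. The true value $\alpha$ is consistent.

**Assumption 3.1 (identifiability).** The only consistent element is $\alpha$. Equivalently, $h\in X\cap\mathcal E_\sigma$ and $F_h\equiv0$ imply $h=0$.

**Remark 3.2.** This assumption is necessary. If $h\neq0$ violates it, then for all but at most one real $c$ the pair $\beta+ch$ represents $\mathbf G$, lies in $\mathcal E_\sigma$ and has the same known coefficients as $\beta$. These representations produce identical data, and no estimate converges to two of them.

We begin the analysis with a classical interpolation bound.

**Lemma 3.3.** Let $n\ge1$ be any integer, $R\ge1$, $R'=2R+3$ and $K_R=2e^2(R+1)^2$. Let $f=f_1+f_2$, where $f_1$ is a polynomial of degree less than $2n$ and $f_2$ is analytic on $|s|\le R'$. Then
$$\max_{|s|\le R}|f|\le K_R^n\max_{1\le|m|\le n}|f(jm/n)|+2\cdot4^{-n}\max_{|s|=R'}|f_2| .$$

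*Proof.* Let $L$ denote Lagrange interpolation at the $2n$ nodes $x_m=jm/n$, $1\le|m|\le n$. We have
$$\prod_{i\ne m}|x_m-x_i|=\frac{(n+m)!\,(n-m)!}{|m|\,n^{2n-1}}\ge\Big(\frac{n!}{n^n}\Big)^2\ge e^{-2n}.$$
So $|Lf|\le2n\,e^{2n}(R+1)^{2n}\max_m|f(x_m)|$ on $|s|\le R$, which gives the first term. With $w(s)=\prod_m(s-x_m)$, Hermite's formula gives
$$(f-Lf)(s)=(f_2-Lf_2)(s)=\frac1{2\pi j}\oint_{|z|=R'}\frac{w(s)}{w(z)}\,\frac{f_2(z)}{z-s}\,dz .$$
Here $|w(s)/w(z)|\le4^{-n}$ and $R'/(R'-R)\le2$, which gives the second term. ∎

Define the steady-state output and the size of the deviation from it by
$$y_{ss}(t)=\sum_{m\ge1}2^{-m}\operatorname{Im}\big(\mathbf G(j\nu_m)e^{j\nu_mt}\big),\qquad \eta_l(t)=\|y-y_{ss}\|_{L^2(t-10M,\,t)} .$$
The next proposition compares the measured seminorm with $F_b$. The frequencies that the window cannot resolve contribute a term $2^{-M}$ to (3.9) but nothing to (3.8). They therefore cause no bias.

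**Proposition 3.4.** For any measured signal $y\in L^2_{\rm loc}$, any $t\ge t_l$ and any $b$ of degree less than $n$,
$$|b|_{l,t}\le\max_{|\omega|\le1}|F_b(j\omega)|+\eta_l(t)\|b\|,\tag{3.8}$$
$$\max_{1\le|m|\le n}|F_b(jm/n)|\le C4^n\Big(|b|_{l,t}+\big(2^{-M}+\eta_l(t)\big)\|b\|\Big),\tag{3.9}$$
where $C$ depends only on $\mathbf G$. If $y$ is the output of $\Sigma$, then
$$\eta_l(t)\le Ce^{\gamma(t-10M)},\tag{3.10}$$
where $C$ depends also on $\gamma$ and the initial state.

*Proof.* Write $y=y_{ss}+(y-y_{ss})$ in (3.5). By (3.4) and Young's inequality, the second part contributes a function whose root mean square over the window is at most $\sqrt n\,\|b\|\eta_l(t)/\sqrt{2\pi M}\le\eta_l(t)\|b\|$. Since $\tau\ge2n$ in the window, what remains is
$$\sum_{m\ge1}2^{-m}\operatorname{Im}\big(\hat g_n(j\nu_m)F_b(j\nu_m)e^{j\nu_m\tau}\big).$$
This gives (3.8).

The terms with $m>M$ sum to at most $C2^{-M}\sqrt n\,\|b\|$ in modulus. The first $M$ terms have the frequencies $1/M,\dots,1$, so they are orthogonal on the window. Therefore, for $m\le n$,
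$$\frac{2^{-n}(2/3)^n}{\sqrt2}|F_b(j\nu_m)|\le|b|_{l,t}+\eta_l(t)\|b\|+C2^{-M}\sqrt n\,\|b\| .$$
Together with conjugate symmetry this gives (3.9).

By (i) and the maximum principle,
$$\Big|\frac{\mathbf G(s)-\mathbf G(j\omega)}{s-j\omega}\Big|\le\frac C{1+|s-j\omega|}\qquad\forall s\in\mathbb C^+_\gamma,$$
uniformly in $\omega\in\mathbb R$. By the Paley–Wiener theorem, the response from rest to $e^{j\omega t}$ differs from $\mathbf G(j\omega)e^{j\omega t}$ by a function whose $L^2_\gamma$ norm is bounded uniformly in $\omega$. Summing over the terms of (3.1) and using (ii), we get $y-y_{ss}\in L^2_\gamma$. This implies (3.10). ∎

We next show that points of small cost accumulate at consistent elements.

**Proposition 3.5.** Fix $r$. For infinitely many $l$, let $x_l\in X_l$ and $t_l^*\ge t_l$ satisfy
$$\eta_l(t_l^*)\le2^{-M},\qquad J_{l,r}(t_l^*,x_l)\le2^{-M},$$
where the measured signal may vary with $l$. Put $(P_l,Q_l)=\Pi_rx_l+\beta_\circ^{[n]}$. Then for every $R\ge1$,
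$$\max_{|s|\le R}|P_lD-Q_lN|=O(4^{-n}).\tag{3.11}$$
Moreover, a subsequence of $(x_l)$ converges to a consistent element of $\mathcal B_r$.

*Proof.* We have $\|x_l-\Pi_rx_l\|\le2^{-M/2}$, so $(x_l)$ is bounded. By (3.9), $F_{x_l+\beta_\circ^{[n]}}$ is $O(4^n2^{-M/2})$ at the nodes $jm/n$. Replacing $x_l$ by $\Pi_rx_l$ changes these values by $O(\sqrt n\,2^{-M/2})$. So $W_l=P_lD-Q_lN$ is $O(4^n2^{-M/2})$ at the nodes.

The pairs $(P_l,Q_l)$ all lie in one box, so the entire functions $W_l$ are uniformly bounded on each disc. Lemma 3.3 with $f_1=0$, together with $n=o(M)$, gives (3.11). By compactness, a subsequence of $(\Pi_rx_l)$, and hence of $(x_l)$, converges to some $a\in X\cap\mathcal B_r$. By (F1) and (3.11), $a$ is consistent. ∎

When one of the two index sets is finite, identifiability already implies a quantitative excitation bound.

**Proposition 3.6.** Let Assumption 3.1 hold and let $A$ or $B$ be finite. Then there is a $K$ such that, for all large integers $n$ and all $h\in X$ of degree less than $n$,
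$$\|h\|\le K^n\max_{1\le m\le n}|F_h(jm/n)| .\tag{3.12}$$

*Proof.* Let $B$ be finite, write $h=(P,Q)$, and denote the maximum in (3.12) by $\Delta$. Consider the following linear functionals on meromorphic functions: the Laurent coefficients of negative index at all points of $\mathbb C$, and the Laurent coefficients at $0$ with index in $\mathbb N_0\setminus A$. They all vanish on $P$. If they all vanish on $\mathbf GQ$, then $\mathbf GQ$ is entire with exponents in $A$. In that case $(\mathbf GQ,Q)\in X\cap\mathcal E_\sigma$ by (F2), and Assumption 3.1 gives $Q=0$.

Since $Q$ ranges over a finite-dimensional space, finitely many of these functionals $\Lambda_i$, independent of $n$, satisfy
$$\|Q\|\le C\sum_i|\Lambda_i(\mathbf GQ)|=C\sum_i|\Lambda_i(F_h)| .$$
Choose $R\ge1$ so that their base points lie in $|s|<R$ and $\mathbf G$ has no pole on $|s|=R$. Let $\chi$ be the monic polynomial whose roots are the poles of $\mathbf G$ in $|s|\le2R+3$, and put $f=\chi F_h$. Cauchy's formula on fixed small circles that avoid the roots of $\chi$ gives $\|Q\|\le C\max_{|s|\le R}|f|$.

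For $n\ge\deg\chi$, apply Lemma 3.3 with $f_1=\chi P$ and $f_2=-\chi\mathbf GQ$:
$$\max_{|s|\le R}|f|\le CK_R^n\Delta+C4^{-n}\|Q\| .$$
For large $n$ the last term can be absorbed into the left side. So both $\max_{|s|\le R}|f|$ and $\|Q\|$ are at most $CK_R^n\Delta$. On $|s|=R$ we have $P=f/\chi+\mathbf GQ$, and hence $\|P\|\le\max_{|s|=R}|P|\le CK_R^n\Delta$. This proves (3.12).

If $A$ is finite, exchange $(P,A)$ with $(Q,B)$ and replace $\mathbf G$ by $1/\mathbf G$. Now $f=\chi(Q-P/\mathbf G)=-(\chi/\mathbf G)F_h$. Since $\chi/\mathbf G$ is analytic on the disc, we still have $|f|\le C\Delta$ at the nodes, and the rest of the argument is unchanged. ∎

Our main result is the following.

**Theorem 3.7.** Let $\Sigma$ be as in Section 2, with any initial state and the input (3.1). Let $\bar\alpha$ and $\rho$ solve (3.7) from any initial values.

(a) The function $\rho$ is bounded and $\bar\alpha(t)$ converges in norm to a consistent element. In particular, under Assumption 3.1,
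$$\lim_{t\to\infty}\|\bar\alpha(t)-\alpha\|=0 .$$

(b) If Assumption 3.1 holds and $A$ or $B$ is finite, then
$$\limsup_{t\to\infty}\frac1t\log\|\bar\alpha(t)-\alpha\|\le\gamma .$$

*Proof.* Let $a$ be consistent and put $V_a=\frac12\|\bar\alpha-a\|^2$. By (3.8) and (F3),
$$|(a+\beta_\circ)^{[n]}|_{l,t}\le C(\delta_n+\eta_l(t)).$$
Consider a stage in which $a\in\mathcal B_{r_l}$. The penalty in (3.6) vanishes at $a^{[n]}$, and $a-a^{[n]}\perp X_l$. Writing $J=J_{l,r_l}$ and using convexity, we get
$$\dot V_a=-2^M\langle\nabla_xJ(t,\bar\alpha),\bar\alpha-a^{[n]}\rangle\le-2^MJ(t,\bar\alpha)+C2^M(\delta_n+\eta_l(t))^2 .\tag{3.13}$$
By (3.3) and (3.10), for $t$ in stage $l$ and $l$ large,
$$2^M(\delta_n+\eta_l(t))^2\le e^{2\gamma t+o(t)},\qquad \eta_l(t)\le2^{-M}.\tag{3.14}$$
In particular, the last term in (3.13) is integrable in time.

(a) Choose $r'$ with $\alpha\in\mathcal B_{r'}$. If $r_l<r'$ for all $l$, then the nondecreasing function $\rho$ is bounded. Otherwise (3.13) holds with $a=\alpha$ from some stage on. It bounds $\dot V_\alpha+\dot\rho$ by an integrable function, so $\rho$ is again bounded. Hence $r_l$ equals a constant $r$ for all large $l$.

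Let $t_l^*$ be the first minimizer of $J_{l,r_l}(t,\bar\alpha(t))$ over stage $l$. Then
$$(t_{l+1}-t_l)\,2^MJ_{l,r_l}(t_l^*,\bar\alpha(t_l^*))\le\rho(t_{l+1})-\rho(t_l)\to0 .$$
So Proposition 3.5 applies to $x_l=\bar\alpha(t_l^*)$ for all large $l$. A subsequence of $(x_l)$ converges to a consistent $a\in\mathcal B_r$. Inequality (3.13) holds for this $a$ in all late stages, and therefore
$$\sup_{t\ge t_l^*}V_a(t)\le V_a(t_l^*)+o(1).$$
Letting $l\to\infty$ along the subsequence gives $\bar\alpha(t)\to a$.

(b) By part (a), $\alpha=a\in\mathcal B_r$. Combine (3.9) with (3.12) and use $n=o(M)$. For large $l$, whenever $\eta_l(t)\le2^{-M}$, we obtain
$$|h|_{l,t}^2\ge2^{-M/2}\|h\|^2\qquad\forall h\in X_l .$$
Using also $\frac12\|\bar\alpha-\alpha^{[n]}\|^2\ge V_\alpha-C\delta_n^2$, we get
$$J(t,\bar\alpha)\ge\tfrac12|\bar\alpha-\alpha^{[n]}|_{l,t}^2-|\beta^{[n]}|_{l,t}^2\ge2^{-M/2}V_\alpha-C(\delta_n+\eta_l(t))^2 .$$
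So (3.13) yields
$$\dot V_\alpha\le-2^{M/2}V_\alpha+C2^M(\delta_n+\eta_l(t))^2 .\tag{3.15}$$
Fix $\gamma'\in(\gamma,0)$. Since $2^{M/2}\to\infty$, (3.14) gives $\dot V_\alpha\le3\gamma V_\alpha+e^{2\gamma't}$ for large $t$. Hence $V_\alpha=O(e^{2\gamma't})$, and $\gamma'$ was arbitrary. ∎

If all but finitely many coefficients are unknown, Assumption 3.1 fails, because $s^k\beta\in X$ for large $k$. The limit in Theorem 3.7(a) may then contain a spurious common factor. We remove it as follows.

Let $\mu=\lfloor\sigma\rfloor$ and $E(w)=(1-w)\exp\big(\sum_{k=1}^\mu w^k/k\big)$. At the end of stage $l$, form the polynomials
$$(P_l,Q_l)=\Pi_{r_l}\bar\alpha(t_l^*)+\beta_\circ^{[n]},$$
with $t_l^*$ as in the proof above. A *doublet* is a pair $(z,z')$ in which $z$ is a nonzero root of $Q_l$, $z'$ is a nonzero root of $P_l$, and $|z-z'|\le1/l$. Select a largest family of doublets in which no root is used more often than its multiplicity, taking the empty family if $P_lQ_l\equiv0$. With products over this family, define the entire functions
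$$N_l(s)=\frac{P_l(s)}{\prod E(s/z')},\qquad D_l(s)=\frac{Q_l(s)}{\prod E(s/z)} .$$

**Theorem 3.8.** In the setting of Theorem 3.7, suppose that $N$ and $D$ have no common zeros in $\mathbb C$ and that $q_0,\dots,q_\mu$ are known. All the other coefficients may be unknown. Then $N_l\to N$ and $D_l\to D$ locally uniformly on $\mathbb C$. In particular, their coefficient sequences converge in $\ell^2$.

Knowing $q_0,\dots,q_\mu$ amounts to a normalization. Indeed $D(0)\ne0$, since $N=\mathbf GD$ and there are no common zeros. Multiplying $\beta$ by a constant and by the exponential of a polynomial of degree at most $\mu$ achieves $q_0=1$ and $q_1=\dots=q_\mu=0$ without leaving $\mathcal E_\sigma$.

*Proof.* By the proof of Theorem 3.7(a), the pairs $(P_l,Q_l)$ lie in one box, satisfy (3.11), and converge locally uniformly to some $(P,Q)\in\mathcal E_\sigma$ with $PD=QN$. Since $N$ and $D$ have no common zeros, $(P,Q)=(HN,HD)$ with $H$ entire. By (F2), $H$ has order at most $\sigma<\mu+1$. The known coefficients give $H=1+O(s^{\mu+1})$ at the origin. Since $\log E(w)=O(w^{\mu+1})$, the exponential factor in Hadamard's factorization of $H$ is trivial:
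$$H(s)=\prod_{H(z)=0}E(s/z).$$

Let $z_0$ be a zero of $PQ$, and let $m\ge0$ be its multiplicity as a zero of $H$. Take a closed disc $U$ centred at $z_0$ that contains no other zero of $PQ$. By Hurwitz's theorem, the roots of $P_lQ_l$ in a slightly larger disc tend to $z_0$. So for large $l$ no doublet has exactly one member in $U$. We claim that exactly $m$ of the selected doublets lie in $U$.

By symmetry we may suppose $N(z_0)\ne0$. Then $P_l$ has exactly $m$ roots in $U$, so at most $m$ selected doublets lie there. This settles the case $m=0$. If $m\ge1$, then $z_0\ne0$. Let $w_1,\dots,w_k$ be the zeros of $P_lD$ in $U$. For large $l$ their number $k$ is constant, and
$$|P_lD/N|\ge c\prod_{i=1}^k|s-w_i|\quad\text{on }U$$
with $c>0$ independent of $l$. This holds because the quotient of $P_lD/N$ by $\prod_i(s-w_i)$ converges uniformly on $\partial U$, hence on $U$, to a function without zeros.

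Consider the union of the open discs of radius $1/(2kl)$ about the points $w_i$. On its boundary $|P_lD/N|\ge c(2kl)^{-k}$, whereas $|Q_l-P_lD/N|=O(4^{-2^l})$ by (3.11). By Rouché's theorem, each component of the union contains equally many zeros of $Q_l$ and of $P_lD$. Each component has diameter at most $1/l$. So the $m$ roots of $P_l$ in $U$ can be paired with separate roots of $Q_l$ to form doublets. Since the selected family is a largest one, the claim follows.

Thus, in any disc whose boundary avoids the zeros of $PQ$, both the selected $z$ and the selected $z'$ converge to the zeros of $H$, with multiplicity. It remains to control the distant roots. Since $Q_l(0)=q_0\ne0$, Jensen's formula and (F1) show that $Q_l$ has at most $CR^\sigma$ roots in $|s|\le R$ for $R\ge1$. Hence, for $R\ge2$ and uniformly in $l$, the selected doublets satisfy
$$\sum_{|z|>R}\big(|z|^{-\mu-1}+|z'|^{-\mu-1}\big)\le CR^{\sigma-\mu-1}.$$
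The right side tends to zero as $R\to\infty$, and $|\log E(w)|\le2|w|^{\mu+1}$ for $|w|\le\frac12$. So both $\prod E(s/z)$ and $\prod E(s/z')$ converge locally uniformly to $H$. Therefore $N_l\to N$ and $D_l\to D$ uniformly on every circle that avoids the zeros of $H$, and inside it by the maximum principle. Parseval's identity on $|s|=1$ gives the last assertion. ∎

The exponent in Theorem 3.7(b) cannot be improved over our class. Fix $\Sigma$ and take $A=\mathbb N_0$, $B=\emptyset$, so that Assumption 3.1 holds. For $c\in[1,2]$, let $\Sigma_c$ consist of $\Sigma$ and the uncontrolled equation $z_t=z_\xi$ on $\xi>0$ with state space $L^2_\gamma$. Its output is $cy(t)+z(0,t)$. This plant is exponentially stable, satisfies (i) and (ii) with the same $\gamma$, and has $\alpha=(cN,0)$.

**Proposition 3.9.** For every bounded input and every estimate $\bar\alpha(t)$ that is a function of the data on $[0,t]$, there are $c\in[1,2]$ and an initial state of $\Sigma_c$ satisfying (ii) such that
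$$\limsup_{t\to\infty}\frac1t\log\|\bar\alpha(t)-\alpha\|\ge\gamma .$$

The proof is in Appendix A. When the output is noisy, the order and the gain should be frozen.

**Corollary 3.10.** Let Assumption 3.1 hold and let $\alpha\in\mathcal B_r$ with $r$ known. Suppose that the output is measured with additive noise bounded by a small known $\varepsilon>0$. Choose $l$ with $t_l\le\log(1/\varepsilon)<t_{l+1}$, and run $\dot{\bar\alpha}=-2^M\nabla_xJ_{l,r}(t,\bar\alpha)$ for all $t\ge t_l$. Then $\limsup_{t\to\infty}\|\bar\alpha(t)-\alpha\|$ tends to zero with $\varepsilon$, uniformly in the noise and the initial conditions. If $A$ or $B$ is finite, it is at most $\varepsilon^{1-o(1)}$.

*Proof.* For large $t$ we have $\eta_l(t)\le4\sqrt M\varepsilon$. By (3.3), $\delta_n\le\varepsilon$ and $2^M=\varepsilon^{-o(1)}$ as $\varepsilon\to0$. So for small $\varepsilon$ and large $t$ we have $\eta_l(t)\le2^{-M}$, and the last term in (3.13) with $a=\alpha$ is at most $\frac12$. Hence $\dot V_\alpha\le-\frac12$ whenever $J>2^{-M}$.

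By Proposition 3.5 and Assumption 3.1, there are numbers $v_l\to0$, independent of the data, such that $J\le2^{-M}$ and $\eta_l(t)\le2^{-M}$ imply $V_\alpha\le v_l$. Otherwise that proposition would produce a consistent element other than $\alpha$. Therefore $\limsup_{t\to\infty}V_\alpha\le v_l$. The last assertion follows from (3.15). ∎

## 4. Analytical verification of Assumption 3.1

Identifiability can often be checked by counting poles or zeros.

**Proposition 4.1.** Assumption 3.1 holds if $A$ or $B$ is empty. It holds if $B\subset\{0,\dots,k-1\}$ and $\mathbf G$ has at least $k$ poles in $\mathbb C$. It also holds if $A\subset\{0,\dots,k-1\}$ and $\mathbf G$ has at least $k$ zeros in $\mathbb C$.

*Proof.* Let $(P,Q)\in X\cap\mathcal E_\sigma$ satisfy $P=\mathbf GQ$. If either of $P,Q$ is zero, so is the other. Moreover, $Q$ vanishes at the poles of $\mathbf G$ and $P$ vanishes at its zeros. A polynomial of degree less than $k$ with $k$ roots is zero. ∎

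We now turn to the hypothesis in [7]. Here $n$ is any positive integer, $\omega_n\ge1/(n+1)$ and $\Omega=(n+1)\omega_n$. The input in [7] is $\sum_{m=1}^{n+1}\sin(m\omega_nt)$ and the filters are $s^k(\Omega/(s+\Omega))^{n+1}$, $k\le n$. By orthogonality, the Gram matrix of the regressor over one period converges, as $t\to\infty$, to the matrix of the quadratic form
$$h\mapsto\frac\pi{\omega_n}\sum_{m=1}^{n+1}\Big|\frac{\Omega}{\Omega+jm\omega_n}\Big|^{2n+2}|F_h(jm\omega_n)|^2\tag{4.1}$$
on the elements of $X$ of degree at most $n$. Let $\kappa_n$ be its smallest eigenvalue. Then [7, Assumption 3.1] is equivalent to requiring that $\kappa_n>0$ for large $n$ and
$$\frac{(n+1)^{5/2}\,\Omega^n}{\omega_n\kappa_n}\sum_{k>n}(|p_k|+|q_k|)\Omega^k\longrightarrow0 .\tag{PE}$$
The asymptotic error of the estimator in [7] is at most a constant times this ratio [7, Remark 4.4].

**Proposition 4.2.** (a) Let $\sigma=1$, let Assumption 3.1 hold, and let $A$ or $B$ be finite. Then (PE) holds with $\omega_n=1/(n+1)$, and the ratio in it is at most $C^n/n!$ for large $n$.

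(b) For any $\sigma$, $A$ and $B$, if (PE) holds for some $(\omega_n)$ and $\beta\notin\mathcal E_{\sigma/2}$, then Assumption 3.1 holds.

*Proof.* (a) The weights inside the sum in (4.1) are at least $2^{-n-1}$. Proposition 3.6, with $n+1$ in place of $n$, gives $\omega_n\kappa_n\ge\pi(2K^2)^{-n-1}$. Since $\Omega=1$, the sum in (PE) is at most $C^n/n!$.

(b) Suppose that $0\ne h\in X\cap\mathcal B_r$ and $F_h\equiv0$. Let $k_0$ be the index of some unknown coefficient. Test (4.1) with the corresponding monomial, and also with $h^{[n+1]}$, for which $F_{h^{[n+1]}}=-F_{h-h^{[n+1]}}$. Together with (PE) this gives, for large $n$,
$$(|p_{n+1}|+|q_{n+1}|)\,\Omega^{2n+1}\le\frac{\omega_n\kappa_n}{n+1}\le C\min\Big\{\Omega^{2k_0},\ \Big(\sum_{k>n}\frac{(r\Omega)^k}{(k!)^{1/\sigma}}\Big)^2\Big\}.$$
If $2r\Omega>n^{1/\sigma}$, use the first entry of the minimum. Otherwise use the second, where the sum is at most twice its first term. In both cases $|p_{n+1}|+|q_{n+1}|\le C^n/((n+1)!)^{2/\sigma}$. So $\beta\in\mathcal E_{\sigma/2}$, a contradiction. ∎

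**Remark 4.3.** Let $\sigma_0$ be the larger of the orders of $N$ and $D$. If $\sigma_0>0$, part (b) shows that (PE) implies Assumption 3.1 for every $\sigma\in(\sigma_0,2\sigma_0)$. With such a $\sigma$, Theorem 3.7 therefore covers every plant of positive order covered by [7, Theorem 3.5]. We do not claim this implication when $\sigma_0=0$. It also follows that (PE) fails for every $(\omega_n)$ when $\sigma_0>0$ and all but finitely many coefficients are unknown.

## 5. Examples

**Example 5.1.** The delay system in [7] has $\mathbf G(s)=Ke^{-\tau s}/(s^2+as+b)$, with $A=\mathbb N_0$ and $B=\{0,1\}$. It has two poles. The heat and wave equations in [7] have $N=1$ and $A=\emptyset$. By Proposition 4.1 all three are identifiable, so Theorem 3.7(b) applies. For the values $a=0.3$, $b=1$ used in [7], the error for the delay system is $O(e^{-ct})$ for every $c<0.15$. In addition, Proposition 4.2(a) proves the three limits suggested by [7, Figure 1].

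**Example 5.2.** Consider the heat equation with collocated input and output,
$$T_t=T_{\xi\xi}-\lambda(\xi)T,\qquad T_\xi(0,t)=0,\quad T_\xi(1,t)=u(t),\quad y(t)=T(1,t),$$
on the state space $L^2(0,1)$, where $\lambda\in C[0,1]$ is positive and unknown. Let $\varphi$ solve $\varphi_{\xi\xi}=(s+\lambda)\varphi$ with $\varphi(0,s)=1$ and $\varphi_\xi(0,s)=0$. Then
$$\mathbf G(s)=\frac{\varphi(1,s)}{\varphi_\xi(1,s)}=\sum_{i\ge0}\frac{\psi_i(1)^2}{s+\zeta_i}.$$
Here $0<\zeta_0<\zeta_1<\cdots$ are the Neumann eigenvalues of $-\partial_\xi^2+\lambda$, and $\psi_i$ are the normalized eigenfunctions. Since $\zeta_i\sim\pi^2i^2$ and the $\psi_i$ are uniformly bounded, (i) and (ii) hold for every $\gamma\in(-\zeta_0,0)$.

Both $\varphi(1,s)$ and $\varphi_\xi(1,s)$ are bounded by $Ce^{C|s|^{1/2}}$. They have no common zeros, by uniqueness for the initial value problem. Divide both by $\varphi_\xi(1,0)$, so that $q_0=1$, and treat every other coefficient as unknown. The order is $\frac12$, so (PE) fails by Remark 4.3. Nevertheless, Theorem 3.8 with $\sigma=\frac12$ recovers $N$ and $D$.

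The zeros of $N$ and $D$ give the Neumann–Dirichlet and Neumann–Neumann spectra, which determine $\lambda$ by Borg's two-spectra theorem [4]. The coefficients depend continuously on $\lambda$. By the observation after Problem 2.1, any $\lambda$ in a known compact set of positive functions in $C[0,1]$ is recovered in the uniform norm.

**Example 5.3.** We give a plant in the class of [7] that is identifiable but violates (PE). Let
$$\mathbf G(s)=\sum_{i\ge1}\frac{e^{-4^i}}{s+i^2},\qquad D(s)=e^s\prod_{i\ge1}\Big(1+\frac s{i^2}\Big),\qquad N=\mathbf GD,$$
with $\sigma=1$, $A=\mathbb N_0$ and $B=\{1,2,4,8,\dots\}$. This $\mathbf G$ has an exponentially stable diagonal realization with bounded input and output operators. Both $|N(s)|$ and $|D(s)|$ are at most $D(|s|)\le e^{|s|+\pi\sqrt{|s|}}$, so $\beta\in\mathcal E_1$.

To verify Assumption 3.1, suppose that $(P,Q)\in X\cap\mathcal B_r$ satisfies $P=\mathbf GQ$ with $Q\ne0$. Let $k_0$ be the lowest exponent in $Q$, and let $S=B\cap(k_0,R^2]$ with $R$ large. Since $Q(-i^2)=0$ for all $i\ge1$, $Q$ has more than $2\log_2R\ge|S|$ distinct zeros in $[-R,-1]$. By Rolle's theorem, each operator $s\frac d{ds}-k=s^{k+1}\frac d{ds}s^{-k}$ lowers their number by at most one. So $\prod_{k\in S}(s\frac d{ds}-k)Q$ has a zero in $[-R,-1]$. On this interval its lowest term has modulus at least $|Q_{k_0}|$, while the other terms sum to at most
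$$\sum_{k>R^2}k^{\log_2k}\,\frac{r^{k+1}k^{k/2}}{k!}.$$
This tends to zero as $R\to\infty$, a contradiction. So Theorem 3.7(a) gives exact identification.

To see that (PE) fails, let $i_0=\lfloor\log_2n\rfloor$. The set $B$ has $i_0+1$ elements not exceeding $n$. Hence some $Q$ of unit norm with these exponents vanishes at $-i^2$ for $1\le i\le i_0$. Then $P=Q\sum_{i\le i_0}e^{-4^i}/(s+i^2)$ is a polynomial of degree less than $n$, and
$$|F_{(P,Q)}(j\omega)|\le C\sqrt n\,\Omega^ne^{-n^2}\qquad\text{for }|\omega|\le\Omega .$$
By (4.1), $\omega_n\kappa_n\le Cn^2\Omega^{2n}e^{-2n^2}$. Since $q_{n+1}\ge1/(n+1)!$, the ratio in (PE) is at least $e^{2n^2}/(C(n+1)!)$ whenever it is defined. So (PE) fails for every sequence $(\omega_n)$.

## 6. Conclusions

For the stable plants of Section 2 and noise-free data, identifiability is necessary and sufficient for exact adaptive identification, and the same input serves for all of them. When one of the two series has finitely many unknown coefficients, the update law attains the best exponent available on the class. Without common zeros, both series can be recovered from a normalization alone.

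We have not obtained a rate when both series have infinitely many unknown coefficients. The results are also asymptotic: the order and the gain in (3.7) grow without bound, and we have not studied numerical performance. Schedules suited to finite precision, and an extension to unstable plants, are natural next questions.

## Appendix A

We prove Proposition 3.9. Let $w$ be the response of $\Sigma$ from rest to the given input. By causality and (i), $\|w\|_{L^2(0,t)}\le C\sqrt t$. Choose $T$ with $e^{\gamma T}=1/5$ and put $a_i=5^{-i}i^{-2}$ for $i\ge1$. For $\theta_i\in\{0,1\}$ define
$$c=1+\sum_i\theta_ia_i,\qquad z_0=-\sum_i\theta_ia_i\,w\,\mathbf 1_{[0,iT]} .$$
Then $c\in[1,2]$ and $\|z_0\|_{L^2_\gamma}\le C\sum_ii^{-3/2}<\infty$. Start $\Sigma$ from rest and the transport equation from $z_0$. The output of $\Sigma_c$ is
$$cw+z_0=w+\sum_i\theta_ia_i\,w\,\mathbf 1_{(iT,\infty)} .$$
So $\bar\alpha(iT)$ depends only on $\theta_1,\dots,\theta_{i-1}$.

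The two possible values of $\big((1+\sum_{k\le i}\theta_ka_k)N,\,0\big)$, for $\theta_i=0$ and $\theta_i=1$, are $a_i\|N\|$ apart. Choose $\theta_i$ inductively so that this value is at distance at least $a_i\|N\|/2$ from $\bar\alpha(iT)$. Since $\sum_{k>i}a_k\le a_i/4$, we obtain
$$\|\bar\alpha(iT)-\alpha\|\ge\frac{a_i\|N\|}4=\frac{\|N\|}{4i^2}\,e^{\gamma iT}\qquad\forall i\ge1 .$$
This proves the proposition. ∎

## References

[1] D. Batenkov, L. Demanet and H. N. Mhaskar, "Stable soft extrapolation of entire functions," arXiv:1806.09749, 2018.

[2] J. Baumeister, W. Scondo, M. A. Demetriou and I. G. Rosen, "On-line parameter estimation for infinite-dimensional dynamical systems," *SIAM J. Control Optim.*, vol. 35, pp. 678–713, 1997.

[3] B. Beckermann, G. Labahn and A. C. Matos, "On rational functions without Froissart doublets," arXiv:1605.00506, 2016.

[4] G. Borg, "Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe," *Acta Math.*, vol. 78, pp. 1–96, 1946.

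[5] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, pp. 629–639, 1986.

[6] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *J. Funct. Anal.*, vol. 18, pp. 15–26, 1975.

[7] S. Chattopadhyay, S. Sukumar and V. Natarajan, "Adaptive identification of SISO linear infinite-dimensional systems," arXiv:2305.11868, 2023.

[8] M. A. Demetriou and I. G. Rosen, "On the persistence of excitation in the adaptive estimation of distributed parameter systems," *IEEE Trans. Autom. Control*, vol. 39, pp. 1117–1123, 1994.

[9] F. J. Ghadieh and M. E. Broucke, "Continuous time identification of linear systems: extended version," arXiv:2606.10963, 2026.

[10] P. A. Ioannou and J. Sun, *Robust Adaptive Control*, Dover, Mineola, 2012.

[11] M. N. Kapetina, M. R. Rapaić, A. Pisano and Z. D. Jeličić, "Adaptive parameter estimation in LTI systems," *IEEE Trans. Autom. Control*, vol. 64, pp. 4188–4195, 2019.

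[12] B. Ja. Levin, *Distribution of Zeros of Entire Functions*, revised edition, American Mathematical Society, Providence, 1980.

[13] H. Logemann and S. Townley, "Adaptive control of infinite-dimensional systems without parameter estimation: an overview," *IMA J. Math. Control Inform.*, vol. 14, pp. 175–206, 1997.

[14] D. López-Montero, "Data-driven control in infinite-dimensional spaces: fundamental lemma and applications," arXiv:2609.25431, 2026.

[15] H. A. Preisig and D. W. T. Rippin, "Theory and application of the modulating function method, I," *Comput. Chem. Eng.*, vol. 17, pp. 1–16, 1993.

[16] D. N. C. Tse, M. A. Dahleh and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, pp. 1176–1190, 1993.
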